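# C-stationarity of accumulation points in the smoothing method for mathematical programs with symmetric cone complementarity constraints: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the smoothing method of Yan and Fukushima for mathematical programs with symmetric cone complementarity constraints. Their main theorem states that the iterates are bounded and that every accumulation point is C(larke)-stationary. We give a short proof of the second statement for all symmetric cones and all smoothing functions in their Chen–Mangasarian class. It needs only their positive definiteness and linear independence conditions, imposed at the accumulation point. The proof writes the smoothed projection as an average of translates of the exact projection. The first statement is false under the original hypotheses, and we give counterexamples. We prove it under one additional hypothesis, which holds whenever the smoothed complementarity systems have at most one solution.

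**Keywords:** Symmetric cone complementarity constraints; Chen–Mangasarian smoothing functions; Jacobian consistency; C-stationary point

**AMS Subject Classification:** 90C33; 65K05

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $J$. The mathematical program with symmetric cone complementarity constraints (MPSCCC) is

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\\ & H(x,y)\in K,\quad G(x,y)\in K,\quad \langle H(x,y),G(x,y)\rangle=0.\end{array}\tag{1.1}$$

Here $X=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\}$. The maps $f:\mathbb R^n\times J\to\mathbb R$, $H,G:\mathbb R^n\times J\to J$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ are of class $C^1$.

Facchinei, Jiang and Qi [5] studied a smoothing method for programs with equilibrium constraints. Yan and Fukushima [14] developed such a method for (1.1) by smoothing the projection $P_K$ onto $K$. Later work on second-order and semidefinite cones includes optimality conditions [3, 15] and augmented Lagrangian methods [10, 12].

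The main result of Yan and Fukushima [14, Theorem 4.5] assumes positive definiteness of $G_y'^{\,*}H_y'$ at feasible points, small smoothing parameters, and Assumptions 1–3 recalled below. It asserts that

- (a) the generated sequence of stationary points of the smoothed problems is bounded;
- (b) each of its accumulation points is C-stationary for (1.1).

The main difficulty in (b) is Jacobian consistency: limits of Jacobians of the smoothed projections must lie in the Clarke generalized Jacobian of $P_K$. Results of this type appear in [7] for second-order cones and in [8] for symmetric cones. The proof in [14] computes the Jacobians by the divided-difference formula for Löwner operators and compares their limits with a description of $\partial P_K$ from [8]. It then bounds the multipliers through a Fritz John argument.

Our purpose is to prove (b) without these tools. The smoothed projection is an average of translates of $P_K$ along the identity of $J$. Its Jacobian is therefore an average of Jacobians of $P_K$, and consistency follows from the definition of $\partial P_K$. The multipliers then converge because they solve linear systems whose limiting coefficient operators are injective. From the theory of Jordan algebras we use only the spectral theorem and the self-duality of $K$.

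Several ingredients are classical. The scalar averaging formula is due to Chen and Mangasarian [2]. The principle that averaging gives consistent derivatives is found in [1, 4] and, in a general set-valued form, in [9]. The variables $G+H$ and $G-H$ come from Minty's correspondence between monotone and nonexpansive maps [11]. The simplification here comes from applying the averaging principle along the identity direction, where it works for every symmetric cone.

We prove (b) at full strength, with fewer hypotheses. We do not prove (a) as stated, because it is false. In Example 4.1 all hypotheses of [14] hold and every run with stopping tolerance zero is unbounded. We recover (a) under an extra condition (B). Given the other hypotheses, (B) is necessary and sufficient for uniform boundedness of the smoothed feasible sets.

Section 2 collects the facts about $P_K$. Section 3 proves the averaging formula and studies the feasible sets. Section 4 contains the convergence theorem and the counterexamples, and Section 5 concludes.

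Throughout, $F'$ is the Jacobian of a map $F$, a star denotes the adjoint, $\nabla F=F'^{\,*}$, and subscripts indicate partial derivatives. Linear maps carry the operator norm, $d(\cdot,C)$ is the distance to a set $C$, and $s_+=\max\{s,0\}$. For locally Lipschitz $F$, the set $\partial_BF(z)$ consists of all limits of $F'(z_k)$ along points of differentiability $z_k\to z$. Its convex hull is the Clarke generalized Jacobian $\partial F(z)$, a compact convex set.

## 2 Euclidean Jordan algebras and the metric projection

A Euclidean Jordan algebra is a finite-dimensional real inner product space $J$ with a commutative bilinear product $\circ$ and an identity $e$, such that

$$a\circ(a^2\circ b)=a^2\circ(a\circ b),\qquad \langle a\circ b,c\rangle=\langle a,b\circ c\rangle\qquad(a,b,c\in J).$$

**Theorem 2.1** ([6, Theorems III.1.2 and III.2.1]) *The set $K=\{a^2:a\in J\}$ is a self-dual closed convex cone. Every $z\in J$ has a decomposition $z=\sum_{i=1}^r\lambda_ic_i$, where the eigenvalues $\lambda_i$ are real and the nonzero elements $c_i$ satisfy $c_i^2=c_i$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_ic_i=e$.*

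The $c_i$ lie in $K$. They are pairwise orthogonal, since $\langle c_i,c_j\rangle=\langle e,c_i\circ c_j\rangle$. For a self-dual cone, the usual characterization of the metric projection reads

$$p=P_K(z)\iff p\in K,\quad p-z\in K,\quad \langle p,p-z\rangle=0.\tag{2.1}$$

Applying it to $z-te=\sum_i(\lambda_i-t)c_i$ gives

$$P_K(z-te)=\sum_{i=1}^r(\lambda_i-t)_+\,c_i\qquad(t\in\mathbb R).\tag{2.2}$$

As for any closed convex set, the projection $P_K$ and the reflection $R_0=2P_K-I$ are nonexpansive. Taking Jacobians, limits and convex combinations, we obtain

$$\|V\|\le1\quad\text{and}\quad\|2V-I\|\le 1\qquad\text{for all }V\in\partial P_K(z).\tag{2.3}$$

The next lemma is well known, and its square-root proof is familiar from the matrix case; compare [13].

**Lemma 2.1** *If no eigenvalue of $z$ is zero, then $P_K$ is $C^1$ near $z$.*

*Proof:* Put $a=R_0(z)=\sum_i|\lambda_i|c_i$ and $\alpha=\min_i|\lambda_i|>0$. Since $a-\alpha e\in K$,

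$$\langle a\circ q,q\rangle=\langle a,q^2\rangle\ge\alpha\langle e,q^2\rangle=\alpha\|q\|^2\qquad(q\in J).$$

Thus the derivative $q\mapsto 2a\circ q$ of the squaring map at $a$ is invertible, and squaring near $a$ has a $C^1$ inverse $\Sigma$. The map $R_0$ is continuous, and $R_0(z')^2=z'^2$ for all $z'$ by (2.2). Hence $R_0(z')=\Sigma(z'^2)$ for $z'$ near $z$. □

## 3 Smoothing by averaging and the feasible set

As in [14], fix a convex $C^1$ function $\phi:\mathbb R\to\mathbb R_+$ with

$$\lim_{s\to-\infty}\phi(s)=0,\qquad\lim_{s\to\infty}(\phi(s)-s)=0,\qquad 0<\phi'<1.\tag{3.1}$$

Let $P_0=P_K$, and for $\mu>0$ let $P_\mu$ be the Löwner operator

$$P_\mu(z)=\sum_{i=1}^r\mu\,\phi(\lambda_i/\mu)\,c_i,\qquad z=\sum_{i=1}^r\lambda_ic_i.$$

Negative parameters are allowed in [14], but they enter only through $|\mu|$, so we take $\mu\ge0$. With $w=(x,y,u,v)$, consider the problem

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\quad\Psi_\mu(w)=0,\end{array}\qquad\text{where}\quad\Psi_\mu(w)=\begin{pmatrix}H(x,y)-u\\G(x,y)-v\\v-P_\mu(v-u)\end{pmatrix}.\tag{3.2}$$

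Denote its feasible set by $\mathcal F_\mu$. By (2.1), the case $\mu=0$ is a reformulation of (1.1).

By (3.1), $\phi(s)$ increases strictly from $0$ and $\phi(s)-s$ decreases strictly to $0$. Hence $0<\phi(s)-s_+\le\phi(0)$, and the orthogonality of the $c_i$ gives

$$0<\|P_\mu(z)-P_K(z)\|\le\mu\,\phi(0)\|e\|\qquad(\mu>0,\ z\in J).\tag{3.3}$$

The function $\phi'$ is continuous and nondecreasing, and it lies between $\phi(s)-\phi(s-1)$ and $\phi(s+1)-\phi(s)$. It therefore tends to $0$ at $-\infty$ and to $1$ at $+\infty$. So $\phi'$ is the distribution function of a probability measure $\nu$ on $\mathbb R$, and by continuity $\nu$ vanishes on countable sets.

**Proposition 3.1** *For $\mu>0$, the map $P_\mu$ is $C^1$ and*

$$P_\mu(z)=\int P_K(z-\mu te)\,d\nu(t),\qquad P_\mu'(z)=\int P_K'(z-\mu te)\,d\nu(t).\tag{3.4}$$

*If $z_k\to\bar z$ and $0<\mu_k\to0$, then $d\big(P_{\mu_k}'(z_k),\partial P_K(\bar z)\big)\to0$.*

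*Proof:* By Tonelli's theorem,

$$\phi(s)=\int_{-\infty}^s\nu((-\infty,\xi])\,d\xi=\int(s-t)_+\,d\nu(t).$$

Thus $\mu\phi(\lambda_i/\mu)=\int(\lambda_i-\mu t)_+\,d\nu(t)$, and (2.2) gives the first formula.

By Lemma 2.1, $P_K$ is $C^1$ near $z-\mu te$ for all but finitely many $t$, hence for $\nu$-almost every $t$. Its difference quotients and Jacobians are bounded by $1$. Bounded convergence therefore gives the second formula and the continuity of $P_\mu'$.

For the last claim, let $t$ lie outside the countable set of values for which some $z_k-\mu_kte$ has a zero eigenvalue. The sequence $P_K'(z_k-\mu_kte)$ is bounded. Since $z_k-\mu_kte\to\bar z$, its accumulation points belong to $\partial_BP_K(\bar z)$ by definition. Its distance to $\partial P_K(\bar z)$ thus tends to $0$, and is at most $2$. The distance to a convex set is a convex function, so Jensen's inequality and bounded convergence yield

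$$d\big(P_{\mu_k}'(z_k),\partial P_K(\bar z)\big)\le\int d\big(P_K'(z_k-\mu_kte),\partial P_K(\bar z)\big)\,d\nu(t)\longrightarrow0.\qquad\square$$

Set $S=G+H$ and $D=G-H$. Since $\|S_y'q\|^2-\|D_y'q\|^2=4\langle G_y'q,H_y'q\rangle$, the operator $G_y'(x,y)^*H_y'(x,y)$ is positive definite if and only if

$$\|D_y'(x,y)q\|<\|S_y'(x,y)q\|\qquad\text{for all }q\neq0.\tag{PD}$$

The rest of this section concerns boundedness and is not used in the proof of C-stationarity. We recall two hypotheses of [14].

**Assumption 1.** The set $X$ is compact, $\mathcal F_0$ is nonempty, and $\Psi_0(x,y,u,v)=0$ is solvable in $(y,u,v)$ for every $x\in X$.

**Assumption 2.** For $w\in\mathcal F_0$, the $(y,u,v)$-block of every element of $\partial\Psi_0(w)$ belongs to the partial generalized Jacobian $\partial_{(y,u,v)}\Psi_0(w)$.

Assumption 2 always holds. Indeed, $\Psi_0$ is differentiable, either jointly or in $(y,u,v)$, exactly when $P_K$ is differentiable at $v-u$. Hence both sets in question consist of the operators

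$$\begin{pmatrix}H_y'&-I&0\\G_y'&0&-I\\0&V&I-V\end{pmatrix},\qquad V\in\partial P_K(v-u).$$

Let $R_\mu=2P_\mu-I$. By (2.3) and (3.4), $R_\mu$ is nonexpansive. Eliminating $u$ and $v$ from $\Psi_\mu=0$ leaves the condition $y\in Y_\mu(x)$, where

$$Y_\mu(x)=\{y\in J:\ S(x,y)=R_\mu(D(x,y))\}.$$

Our additional hypothesis is the following.

**Condition (B).** There are $\mu_0>0$ and $C\ge0$ such that $\|y-y'\|\le C$ whenever $x\in X$, $0<\mu\le\mu_0$ and $y,y'\in Y_\mu(x)$.

Condition (B) holds with $C=0$ if each $Y_\mu(x)$ has at most one element. Since $R_\mu$ is nonexpansive, any $y,y'\in Y_\mu(x)$ satisfy $\|S(x,y)-S(x,y')\|\le\|D(x,y)-D(x,y')\|$. A sufficient condition for uniqueness is therefore

$$\langle G(x,y)-G(x,y'),\,H(x,y)-H(x,y')\rangle>0\qquad(x\in X,\ y\ne y').$$

This holds, for instance, if $H(x,y)=y$ and $G_y'$ is positive definite everywhere.

**Lemma 3.1** *Let $\bar y\in Y_0(\bar x)$ and let (PD) hold at $(\bar x,\bar y)$. Then there is a bounded set $B\subset J$ that meets $Y_\mu(x)$ for all $(\mu,x)$ near $(0,\bar x)$ with $\mu\ge0$.*

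*Proof:* By (PD), $A=S_y'(\bar x,\bar y)$ is invertible and $\|D_y'(\bar x,\bar y)A^{-1}\|<1$. Put $y(q)=\bar y+A^{-1}q$. By continuity, there are $\kappa<1$ and $\rho>0$ such that

$$\|I-S_y'(x,y(q))A^{-1}\|+\|D_y'(x,y(q))A^{-1}\|\le\kappa$$

whenever $\|x-\bar x\|\le\rho$ and $\|q\|\le\rho$. For such $x$, the nonexpansiveness of $R_\mu$ shows that

$$T(q)=q-S(x,y(q))+R_\mu(D(x,y(q)))$$

is $\kappa$-Lipschitz on the ball $\|q\|\le\rho$. By (3.3), $T(0)\to0$ as $(\mu,x)\to(0,\bar x)$. Once $\|T(0)\|\le(1-\kappa)\rho$, the map $T$ is a contraction of this ball into itself. Its fixed point $q$ satisfies $y(q)\in Y_\mu(x)$, so we may take $B=\{y(q):\|q\|\le\rho\}$. □

**Theorem 3.1** *Let Assumption 1 hold, and let (PD) hold on $\mathcal F_0$. Then $\bigcup_{0<\mu\le\bar\mu}\mathcal F_\mu$ is bounded for some $\bar\mu>0$ if and only if (B) holds.*

*Proof:* Boundedness clearly implies (B). Suppose that (B) holds and that no such $\bar\mu$ exists. Then there are $0<\mu_k\to0$ and $w_k\in\mathcal F_{\mu_k}$ with $\|w_k\|\to\infty$. By Assumption 1, we may suppose that $x_k\to\bar x\in X$, and we may choose $\bar y\in Y_0(\bar x)$.

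By Lemma 3.1 and (B), $d(y_k,B)\le C$ for large $k$. Hence $y_k$, $u_k=H(x_k,y_k)$ and $v_k=G(x_k,y_k)$ are bounded, a contradiction. □

## 4 Algorithm and convergence analysis

The remaining hypothesis of [14] is linear independence.

**Assumption 3.** At every $x\in X$, the vectors $\nabla g_i(x)$ with $g_i(x)=0$, together with $\nabla h_1(x),\dots,\nabla h_l(x)$, are linearly independent.

We first write out the KKT conditions of (3.2). The (generalized) Jacobian of the third block of $\Psi_\mu$ consists of the operators $(0,0,V,I-V)$, where

$$V=P_\mu'(v-u)\ \text{ if }\mu>0,\qquad V\in\partial P_K(v-u)\ \text{ if }\mu=0.\tag{4.1}$$

Let $\theta,\delta,\sigma$ be the multipliers of the three blocks of $\Psi_\mu$, and let $\zeta,\tau$ be those of $g,h$. Stationarity in $u$ and $v$ says that $\theta=V^*\sigma$ and $\delta=(I-V)^*\sigma$. Eliminate $\theta$ and $\delta$, and put

$$L=VH_x'+(I-V)G_x',\qquad M=VH_y'+(I-V)G_y'.$$

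Then $w\in\mathcal F_\mu$ is a KKT point, or stationary point, exactly when there are $V$ as in (4.1) and $(\sigma,\zeta,\tau)$ such that

$$\nabla_yf+M^*\sigma=0,\tag{4.2}$$

$$\nabla_xf+L^*\sigma+\nabla g\,\zeta+\nabla h\,\tau=0,\qquad\zeta\ge0,\qquad g(x)^T\zeta=0.\tag{4.3}$$

For $\mu=0$, this is system (4.32) of [14] with objective multiplier $1$. Following [14], we then call $(x,y)$ a *C-stationary point* of (1.1).

**Algorithm 1** ([14]). Fix a sequence $0<\mu_k\to0$ and a tolerance $\varepsilon\ge0$. For $k=1,2,\dots$, compute a KKT point $w_k$ of (3.2) with $\mu=\mu_k$, and stop if $d(w_k,\mathcal F_0)\le\varepsilon$.

By the strict inequality in (3.3), $w_k$ never lies in the closed set $\mathcal F_0$. So the stopping test never succeeds when $\varepsilon=0$.

**Theorem 4.1** *Let $\{w_k\}$ be generated by Algorithm 1.*

*(a) If Assumption 1 and Condition (B) hold, and (PD) holds on $\mathcal F_0$, then $\{w_k\}$ is bounded.*

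*(b) Let $\varepsilon=0$ and let $\bar w=(\bar x,\bar y,\bar u,\bar v)$ be an accumulation point of $\{w_k\}$. Then $\bar w\in\mathcal F_0$. If (PD) holds at $(\bar x,\bar y)$ and the independence in Assumption 3 holds at $\bar x$, then $\bar w$ is a KKT point of (3.2) with $\mu=0$. That is, $(\bar x,\bar y)$ is C-stationary for (1.1).*

*Proof:* (a) This follows from Theorem 3.1, since $\mu_k\le\bar\mu$ for all but finitely many $k$.

(b) Pass to a subsequence with $w_k\to\bar w$. By (3.3) and continuity, $\bar w\in\mathcal F_0$. Let $V_k,L_k,M_k,\sigma_k,\zeta_k,\tau_k$ be the data in (4.1)–(4.3) at $w_k$. By Proposition 3.1, along a further subsequence,

$$V_k\to V\in\partial P_K(\bar v-\bar u).$$

Hence $L_k\to L$ and $M_k\to M$, where $L$ and $M$ are formed from $\bar w$ and $V$.

At $(\bar x,\bar y)$ we have $2M=S_y'-(2V-I)D_y'$. By (2.3) and (PD),

$$2\|Mq\|\ge\|S_y'q\|-\|D_y'q\|>0\qquad(q\ne0).$$

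So $M$ is invertible. For large $k$, (4.2) gives $\sigma_k=-(M_k^*)^{-1}\nabla_yf(x_k,y_k)$, and thus $\sigma_k$ converges.

If $g_i(\bar x)<0$, then $(\zeta_k)_i=0$ for large $k$. Collect the other components of $\zeta_k$ and all components of $\tau_k$ in a vector $\beta_k$. Let $N_k$ be the matrix whose columns are the corresponding constraint gradients at $x_k$. By hypothesis, $N_k$ tends to a matrix with linearly independent columns. For large $k$, (4.3) gives

$$\beta_k=-(N_k^TN_k)^{-1}N_k^T\big(\nabla_xf(x_k,y_k)+L_k^*\sigma_k\big),$$

so $(\zeta_k,\tau_k)$ converges as well. Letting $k\to\infty$ in (4.2) and (4.3) yields the KKT conditions at $\bar w$. □

Part (b) contains Theorem 4.5(b) of [14]. It uses neither Assumptions 1 and 2, nor (B), nor smallness of $\sup_k\mu_k$.

We now show that (B) cannot be dropped from part (a). Both examples below satisfy every hypothesis of [14, Theorem 4.5]; recall that Assumption 2 is automatic.

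**Example 4.1** Let $J=\mathbb R^2$ with the componentwise product, so that $K=\mathbb R^2_+$. Take any $\phi$ as in Section 3, and set

$$X=\{x\in\mathbb R^2:x_1^2+x_2^2-1=0\},\qquad f(x,y)=(y_1y_2-1)^2,$$

$$H(x,y)=G(x,y)=(x_1\sin y_1-x_2\cos y_1,\ y_2).$$

Write $x=(\cos\alpha,\sin\alpha)$ and $c=\mu\phi(0)$. The equation $\Psi_\mu=0$ says that $u=v=H=P_\mu(0)=(c,c)$, so it reduces to

$$\sin(y_1-\alpha)=c,\qquad y_2=c.$$

For $\mu=0$, this system is solvable for every $\alpha$, and $G_y'^{\,*}H_y'=\operatorname{diag}(\cos^2(y_1-\alpha),1)=I$ at every solution. Also $\nabla h(x)=2x\ne0$ on $X$. Thus Assumptions 1–3 hold, and (PD) holds on $\mathcal F_0$.

Now let $0<c<1$. Adding the same number to $\alpha$ and $y_1$ moves a feasible point along a smooth feasible curve. All constraints are equalities, so at a KKT point the derivative $2c(cy_1-1)$ of $f$ along this curve vanishes. Hence $y_1=1/c$. Conversely, feasible points with $y_1=1/c$ exist, and they are KKT points because $\nabla f=0$ there.

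Consequently, for $\varepsilon=0$ and any sequence $\mu_k\to0$ in $(0,1/\phi(0))$, Algorithm 1 is well defined and every run satisfies

$$\|w_k\|\ge\frac1{\mu_k\phi(0)}\longrightarrow\infty.$$

**Example 4.2** Boundedness can fail even if $\mathcal F_0$ is a single point. Let $J=\mathbb R$, $K=\mathbb R_+$, and $X=\{0\}$ with $h(x)=x$. Set

$$f=0,\qquad H=y,\qquad G=y\exp(-y),\qquad \phi(s)=\tfrac12\big(\sqrt{s^2+4}+s\big).$$

Then $\mathcal F_0=\{0\}$ and $G_y'H_y'=1$ there. For $\mu>0$, the equation $v=P_\mu(v-u)$ means that $u,v>0$ and $uv=\mu^2$. It therefore reduces to $y\exp(-y/2)=\mu$. For small $\mu$ this equation has two roots, and the larger tends to infinity as $\mu\to0$. Since $f=0$, every feasible point is a KKT point, so the algorithm may select the larger root at every step.

The examples also contradict the uniform compactness asserted in [14, Theorem 3.3]. The gap is in Lemma 3.4 of that paper, where uniqueness of the solution of the smoothed system is deduced from an implicit function theorem. That theorem gives uniqueness only near a chosen solution. If the uniqueness asserted there is instead assumed, then compactness of $X$ gives (B) with $C=0$, and Theorem 4.1(a) applies.

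## 5 Conclusion

The averaging formula (3.4) yields Jacobian consistency on every symmetric cone without an explicit description of $\partial P_K$. It follows that an accumulation point of the smoothing method is C-stationary whenever positive definiteness and linear independence hold at that point. Boundedness of the iterates does not follow from the hypotheses of [14]. It does follow once Condition (B) is added, in particular when the smoothed complementarity systems have at most one solution.

## References

[1] J. V. Burke, T. Hoheisel and C. Kanzow, *Gradient consistency for integral-convolution smoothing functions,* Set-Valued Var. Anal., 21 (2013), pp. 359–376.

[2] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems,* Comput. Optim. Appl., 5 (1996), pp. 97–138.

[3] C. Ding, D. Sun and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints,* Math. Program., 147 (2014), pp. 539–579.

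[4] Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets, *The minimization of semicontinuous functions: mollifier subgradients,* SIAM J. Control Optim., 33 (1995), pp. 149–167.

[5] F. Facchinei, H. Jiang and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints,* Math. Program., 85 (1999), pp. 107–134.

[6] J. Faraut and A. Korányi, *Analysis on Symmetric Cones,* Oxford University Press, Oxford, 1994.

[7] S. Hayashi, N. Yamashita and M. Fukushima, *A combined smoothing and regularization method for monotone second-order cone complementarity problems,* SIAM J. Optim., 15 (2005), pp. 593–615.

[8] L. Kong, J. Sun and N. Xiu, *A regularized smoothing Newton method for symmetric cone complementarity problems,* SIAM J. Optim., 19 (2008), pp. 1028–1047.

[9] T. Le, *Graphical stability of set-valued integrals under measure perturbations,* arXiv:2607.19035, 2026.

[10] Y.-C. Liang, C.-Y. Zhu, S.-J. Zhang, G.-H. Lin and X. Zhu, *Augmented Lagrangian method for mathematical programs with second-order cone complementarity constraints,* arXiv:2606.16820, 2026.

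[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J., 29 (1962), pp. 341–346.

[12] D. O. Santos, C. M. Costa, E. H. M. Krulikovski and M. Geremia, *Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints,* arXiv:2606.08424, 2026.

[13] D. Sun and J. Sun, *Semismooth matrix-valued functions,* Math. Oper. Res., 27 (2002), pp. 150–169.

[14] T. Yan and M. Fukushima, *Smoothing method for mathematical programs with symmetric cone complementarity constraints,* Technical Report 2009-017, Department of Applied Mathematics and Physics, Kyoto University, September 16, 2009. All statements and numbers quoted here refer to this version.

[15] J. J. Ye and J. Zhou, *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints,* SIAM J. Optim., 26 (2016), pp. 2820–2846.
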